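# Worst-case comparison of cutting-plane procedures for the robust knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the robust knapsack problem with $n$ items and uncertainty budget $\Gamma$. Joung, Oh and Lee proved that the path inequalities of Atamtürk and the submodular inequalities of Joung and Park give the same linear programming bound, and they observed that far fewer cuts are generated from the second family. We analyze their two cutting-plane procedures in the worst case, with their separation and tie-breaking rules and in exact arithmetic. For all $1\le\Gamma\le n-3$ we construct two instances. On the first, the path procedure adds $2^{n-\Gamma-1}-(n-\Gamma)$ cuts and the submodular procedure adds one. On the second, the submodular procedure adds $2^{n-\Gamma-1}$ cuts and the path procedure adds fewer than $n^2/2$. We then prove that the submodular procedure reaches the bound within $44^n$ cuts on every instance, however ties are broken. In contrast, for suitable $\Gamma$ the relaxation can have $n^{(1-o(1))n}$ facets, and adding arbitrary violated submodular inequalities can take that many steps. For fixed $\varepsilon>0$ and $1\le\Gamma\le(1-\varepsilon)n$, both procedures therefore need $2^{\Theta(n)}$ cuts in the worst case to reach the bound.

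**Keywords:** Robust knapsack problem, Cutting-plane methods, Submodular inequalities, Lower bounds, Permutahedron

## 1 Introduction

Robust optimization asks for decisions that stay feasible while the data vary in a prescribed set (Ben-Tal et al, 2009). In the model of Bertsimas and Sim (2004), every coefficient lies in an interval, and a budget limits how many coefficients deviate at once. This model has a compact reformulation, whose linear programming (LP) relaxation can be weak for binary problems.

The robust knapsack problem (RKP) is its basic single-constraint case. Each item $i\in N$, where $|N|=n$, has a profit $p_i\ge0$, a nominal weight $\bar a_i\ge0$ and a deviation $d_i\ge0$. We are also given a capacity $b\ge0$ and an integer budget $1\le\Gamma\le n-1$. Write $y(X)=\sum_{i\in X}y_i$ for a vector $\boldsymbol y$, and let
$$g(X)=\max\{d(R):R\subseteq X,\ |R|\le\Gamma\}.$$
The problem is
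$$\text{(RKP)}\qquad \max\{p(X):X\subseteq N,\ \bar a(X)+g(X)\le b\}.$$

Two exponential families of inequalities strengthen its relaxation: the path inequalities of Atamtürk (2006) and the submodular inequalities of Joung and Park (2021). Joung et al (2023) proved that both give the same bound. They computed it by adding one violated inequality at a time. On random instances with 500 items, their procedures added on average 9118.9 path inequalities and 114.5 submodular inequalities. This raises two questions. Can the advantage of the submodular procedure be proved? And how many cuts can either procedure need?

Both procedures are versions of the method of Cheney and Goldstein (1959) and Kelley (1960). Fischetti and Monaci (2012) and Bertsimas et al (2016) tested this method on robust problems, and Bach (2013, Section 7.4) discusses it for submodular minimization. It is known to be exponential for general convex functions (Nesterov, 2004, Section 3.3), but that example is not polyhedral and depends on the choice among optimal solutions of the subproblems. Zhou et al (2018) proved linear convergence for a submodular term combined with a smooth, strongly convex objective, which excludes linear programs. Dadush et al (2020) note the lack of general quantitative guarantees for the LP-based loop. To our knowledge, no superpolynomial lower bound has been published for either RKP procedure, and the only known upper bound is the number of inequalities.

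In this paper, we first show that each procedure can be exponentially slower than the other. The optimal $\boldsymbol x$ is unique in every LP of the two long runs, so the choice of LP solver does not matter. The constructions drive a binary counter by geometrically spaced profits, in the tradition of Klee and Minty (1972). Zhang and Sandholm (2024) give examples of a similar spirit for the double oracle method.

We then show that these examples have the right order in the exponent unless $\Gamma$ is close to $n$. For path inequalities this is immediate. For submodular inequalities it is not, because $n^{(1-o(1))n}$ of them can define facets. We prove that, on each instance, their defining permutations fall into at most $44^n$ classes, and that the procedure never uses a class twice before it reaches the bound.

Section 2 describes the procedures and the structure of the submodular inequalities. Section 3 gives the two constructions. Section 4 proves the upper bound and shows that it fails for arbitrary violated inequalities.

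## 2 Cutting-plane procedures for RKP

Let $[k]=\{1,\dots,k\}$. Both procedures start from the LP-relaxation of the formulation of Bertsimas and Sim (2004):
$$\begin{aligned}
\max\quad&\boldsymbol p^T\boldsymbol x\\
\text{s.t.}\quad&\bar{\boldsymbol a}^T\boldsymbol x+\Gamma u+v(N)\le b,\\
&d_ix_i\le u+v_i,\quad\forall i\in N,\\
&\boldsymbol 0\le\boldsymbol x\le\boldsymbol 1,\quad \boldsymbol v\ge\boldsymbol 0,\quad u\ge0.
\end{aligned}\tag{1}$$

List a set $J\subseteq N$ as $j_1,\dots,j_s$ by non-decreasing deviation, with equal deviations in a fixed order, and put $d_{j_0}=0$. The *path inequality* of $J$ is
$$L_J(\boldsymbol x):=\sum_{l=1}^s(d_{j_l}-d_{j_{l-1}})x_{j_l}\le u+v(J).\tag{2}$$
Those with $|J|\le1$ already occur in (1).

The *greedy vector* $\boldsymbol\pi^\sigma$ of a permutation $\sigma$ of $N$ is given by
$$\pi^\sigma_{\sigma(k)}=g(\{\sigma(1),\dots,\sigma(k)\})-g(\{\sigma(1),\dots,\sigma(k-1)\}).$$
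Thus $\pi_i^\sigma=\max\{0,d_i-\theta\}$, where $\theta$ is the $\Gamma$-th largest deviation among the items preceding $i$, or $0$ if fewer than $\Gamma$ items precede $i$. The *submodular inequality* of $\sigma$ is
$$(\bar{\boldsymbol a}+\boldsymbol\pi^\sigma)^T\boldsymbol x\le b.\tag{3}$$
Let $\mathcal R$ be the set of $\boldsymbol x\in[0,1]^n$ satisfying all inequalities (3), and let $z^*=\max\{\boldsymbol p^T\boldsymbol x:\boldsymbol x\in\mathcal R\}$. We say that $\sigma$ *sorts* $\boldsymbol x$ if $x_{\sigma(1)}\ge\dots\ge x_{\sigma(n)}$.

**Proposition 1**

(a) (Atamtürk, 2006; Joung and Park, 2021) *Every feasible solution of (1) with binary $\boldsymbol x$ satisfies (2) and (3). The function $g$ is submodular.*

(b) (Edmonds, 1970) *If $\sigma$ sorts $\boldsymbol x$, then $\boldsymbol\pi^\sigma$ maximizes $\boldsymbol\pi^T\boldsymbol x$ over all greedy vectors. It is the only maximizer if the entries of $\boldsymbol x$ are distinct.*

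(c) (Joung et al, 2023) *Adding all inequalities (2) to (1), or adding all inequalities (3), gives the optimal value $z^*$.*

Algorithm 1 states the procedures of Joung et al (2023), who call them RKP-Atam1 and RKP-Sub. Their search for a negative path with the fewest arcs corresponds to minimizing $|J|$. We assume exact arithmetic, and cuts are never deleted.

**Algorithm 1** Procedures PATH and SUB

1. Start with the LP (1).
2. Find an optimal solution $(\boldsymbol x,\boldsymbol v,u)$ of the current LP.
3. PATH: Select a violated inequality (2) with $|J|$ minimum, if there is one.
   SUB: Select the inequality (3) of a permutation that sorts $\boldsymbol x$, breaking ties by increasing deviation.
4. If a violated inequality was selected, add it and return to line 2. Otherwise stop.

We will need a description of the greedy vectors in terms of a permutahedron. Let $q_r$ be the $(\Gamma+r)$-th largest deviation for $r\le n-\Gamma$, and let $q_r=0$ for $r>n-\Gamma$. For a permutation $\rho$ of $N$, let $\boldsymbol q^\rho$ be the vector with entry $q_r$ at item $\rho(r)$.

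**Proposition 2** *For every permutation $\sigma$ there is a permutation $\rho$ with the following properties.*

(a) $\boldsymbol\pi^\sigma=\boldsymbol d-\boldsymbol q^\rho$.

(b) *If $\sigma$ sorts $\boldsymbol x$, then there is $\boldsymbol x'\ge\boldsymbol x$ such that $x'_{\rho(1)}\le\dots\le x'_{\rho(n)}$, and $x'_i=x_i$ whenever $\pi_i^\sigma>0$.*

*Proof* Number the items so that $d_1\ge\dots\ge d_n$, and put $d_{n+1}=0$. Then
$$g(X)=\sum_{k=1}^n(d_k-d_{k+1})\min\{\Gamma,|X\cap[k]|\}.$$
Let $T_k$ consist of the $\min\{\Gamma,k\}$ items of $[k]$ that come first in $\sigma$. The formula gives $\pi_i^\sigma=\sum_{k:\,i\in T_k}(d_k-d_{k+1})$.

For $r\in[n-\Gamma]$, the set $T_{\Gamma+r}$ arises from $T_{\Gamma+r-1}\cup\{\Gamma+r\}$ by removing the item that comes last in $\sigma$. Call this item $\rho(r)$. Complete $\rho$ by listing $T_n$ in the reverse of its order in $\sigma$. The item $i=\rho(r)$ belongs to $T_k$ exactly when $i\le k\le\min\{n,\Gamma+r-1\}$. Hence $\pi^\sigma_i=d_i-q_r$, which proves (a).

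For (b), set $x'_{\rho(r)}=\max_{s\le r}x_{\rho(s)}$. Suppose that $i=\rho(r)$ has $x'_i>x_i$, so that $x_{\rho(s)}>x_i$ for some $s<r$. Since $\boldsymbol x$ is non-decreasing along the last $\Gamma$ entries of $\rho$, we have $s\le n-\Gamma$. In $\sigma$, all items of $T_{\Gamma+s}$ precede $\rho(s)$, which precedes $i$. Therefore $i$ lies outside $T_{\Gamma+s}\cup\{\rho(1),\dots,\rho(s)\}=[\Gamma+s]$. So $\Gamma$ items with deviation at least $d_i$ precede $i$, and $\pi_i^\sigma=0$. □

**Corollary 3** *There are at most $(\Gamma+1)^{n-\Gamma}$ greedy vectors, with equality if the deviations are positive and distinct. If $0<b<\bar a(N)+g(N)$, then distinct greedy vectors define distinct facets of $\mathcal R$.*

*Proof* Each of the $n-\Gamma$ removals above has $\Gamma+1$ possible outcomes, and these outcomes determine $\boldsymbol q^\rho$. Every sequence of outcomes occurs: complete it to a permutation $\rho$ and let $\sigma$ be the reverse of $\rho$. If $q_1>\dots>q_{n-\Gamma}>0$, different sequences give different vectors.

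For the last claim, take a point with distinct entries, sorted by $\sigma$ and close to $\frac{b}{\bar a(N)+g(N)}\boldsymbol 1$. Scale it so that the inequality of $\sigma$ is tight. It lies in $(0,1)^n$, and by Proposition 1(b) it satisfies the inequalities of all other greedy vectors strictly. □

## 3 Comparison of the procedures

Throughout this section $m=n-\Gamma-1$. All numbers in our instances have $O(n\log n)$ bits. Table 1 summarizes the results.

**Table 1** Number of cuts added until the LP value equals $z^*$

| Procedure | Instance of Theorem 4 | Instance of Theorem 6(a) | Every instance |
|---|---|---|---|
| PATH | $2^m-m-1$ | $\le\binom n2$ | $\le 2^n$ |
| SUB | $1$ | $2^m$ | $\le44^n$ |

On the first instance, PATH generates every missing inequality (2) on a set of $m$ items. For $\Gamma=1$ these are all the items with uncertain weight.

**Theorem 4** *For $1\le\Gamma\le n-3$ there is an instance, in which every item fits on its own, such that PATH adds exactly $2^m-m-1$ cuts and reaches $z^*$ only with the last one, whereas SUB stops after one cut.*

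*Proof* Let $M=2m+1$ and $A=3M^m$. Use the following items.

| Item | $\bar a$ | $d$ | $p$ |
|---|---|---|---|
| $i\in[m]$ | $M^i-1$ | $i$ | $M^i$ |
| $f$ | $1$ | $0$ | $1+1/A$ |
| one item of a set $W$ | $A$ | $0$ | $2A$ |
| the other $\Gamma-1$ items of $W$ | $0$ | $m+1$ | $2(m+1)$ |

Put $a_w=\bar a_w+d_w$ for $w\in W$, and $b=1+a(W)$. Every item fits. For a feasible solution of (1), define
$$P=\sum_{i=1}^mM^ix_i,\qquad s=\sum_{w\in W}a_w(1-x_w)\ge0,\qquad t=P+x_f-1-s.$$
Its objective value is
$$2a(W)-2s+(1+1/A)x_f+P.\tag{4}$$
Combining the first row of (1) with the rows of the $\Gamma-1$ items of deviation $m+1$ gives $x([m])\ge t+u+v([m])$. Hence the path inequality of $J\subseteq[m]$ implies
$$x([m])-L_J(\boldsymbol x)\ge t+v([m]\setminus J),\tag{5}$$
and equality in (5) forces equality in (2). Also
$$L_J(\boldsymbol x)=\sum_{i=1}^mx_{J(i)},\qquad J(i)=\min\{j\in J:j\ge i\},\tag{6}$$
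where a term is $0$ if $J(i)$ does not exist.

Order the subsets of $[m]$ as binary numbers: $J\prec H$ if the largest element of their symmetric difference is in $H$. Fix $H$ with $|H|\ge2$, and suppose that the current LP consists of (1) and the path inequalities of all $J\prec H$. This holds initially for $H=\{1,2\}$. We show that PATH adds the inequality of $H$ next.

*A candidate solution.* Let $h>k$ be the two largest elements of $H$, and let $V=h-k$. Define $\boldsymbol\xi\in\mathbb R^m$ by
$$\xi_i=1+V\,|H\cap\{i,\dots,k\}|\quad(i\le k),\qquad \xi_h=1,\qquad \xi_i=0\ \text{ otherwise}.$$
Let $U=\xi([k])$, so that $\xi([m])=U+1$. When (6) is evaluated at $\boldsymbol\xi$, the term of each $i\le k$ is at most $\xi_i$, and the remaining terms sum to at most $V$. All these bounds are attained for $J=H$. If $h\notin J$, the remaining terms vanish. If $i\in H\setminus J$ and $i\le k$, the term of $i$ is at most $\xi_i-V$. Therefore
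$$L_H(\boldsymbol\xi)=U+V,\qquad L_J(\boldsymbol\xi)\le U\quad\text{for }J\not\supseteq H.\tag{7}$$

For $j\le h$ let
$$J_j=\begin{cases}[j-1]\cup(H\setminus[j]),&j\in H,\\ [h-1]\setminus\{j\},&j\notin H.\end{cases}$$
Then $J_j\prec H$, and we claim that $L_{J_j}(\boldsymbol\xi)=U$. For $j=h$ this is the identity $\xi([h-1])=U$. For $j\in H\setminus\{h\}$, the terms in (6) are those for $H$, except that the term of $j$ is smaller by $V$. For $j\notin H$, the terms are those for $[h-1]$: we have $\xi_j=\xi_{j+1}$ if $j<k$, and the term of $j$ stays $0$ if $j>k$.

*Optimality.* Let $F_j(\boldsymbol x)=x([m])-L_{J_j}(\boldsymbol x)$ for $j\le h$, and $F_j(\boldsymbol x)=x_j$ for $h<j\le m$. Each $F_j$ is $x_j$ plus a combination of $x_{j+1},\dots,x_m$ with coefficients of absolute value at most $m$. Hence $P=\sum_j\mu_jF_j$ as linear forms, where
$$|\mu_i-M^i|\le m\sum_{j<i}|\mu_j|.$$
Since $2m\sum_{1\le j<i}M^j<M^i$, induction gives $0<\mu_i<2M^i$. Put $\mu=\sum_{j\le h}\mu_j$. Evaluating at $\boldsymbol\xi$ shows that $\mu=\sum_iM^i\xi_i$. Thus $M(U+1)\le\mu<A$, and $\lambda=\mu/(\mu-1)$ satisfies $1+1/A<\lambda<2$.

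By (5), every feasible solution of the current LP has $P\ge\mu t$, that is, $P\le\lambda(1+s-x_f)$. Its value (4) is then at most
$$2a(W)+\lambda-(2-\lambda)s-(\lambda-1-1/A)x_f.\tag{8}$$
Let $\eta=1/(\mu-1)$, and note that $\eta(U+1)<1$. Consider
$$x_w=1\ \ (w\in W),\qquad x_f=0,\qquad x_i=\eta\xi_i,\ v_i=0\ \ (i\in[m]),\qquad u=\eta U.\tag{9}$$
Set $v_i=\max\{0,d_i-u\}$ on the remaining items. The first row of (1) is then tight, and by (7) all other constraints of the current LP hold. The value is $2a(W)+\lambda$, so this point is optimal.

Conversely, any optimal solution has $s=x_f=0$ by (8), and then $P=\lambda$ and $t=\eta$. As all $\mu_j$ are positive, (5) is tight and $v([m]\setminus J_j)=0$ for every $J_j$, and $x_j=0$ for $h<j\le m$. The system of the $F_j$ is triangular, and the sets $[m]\setminus J_j$ cover $[m]$. So every optimal solution satisfies (9).

*The next cut.* A set containing an item $w$ of deviation $m+1$ is not violated, since its left-hand side is at most $m+1=d_wx_w\le u+v_w$. Deleting an item of deviation $0$ from a violated set leaves it violated. A smallest violated set is therefore contained in $[m]$, and by (7) it is $H$. By induction, PATH adds all $2^m-m-1$ sets $H$ with $|H|\ge2$, ending with $[m]$.

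By (5), the inequality of $[m]$ implies $t\le0$. Then (4) is at most $2a(W)+1-s+x_f/A$. The unique optimal $\boldsymbol x$ is the indicator vector of the feasible set $W\cup\{f\}$, and PATH stops by Proposition 1(a). We obtain $z^*=2a(W)+1+1/A$, which is below all earlier LP values.

Finally, SUB starts at (9) with $H=\{1,2\}$, where $1>x_1>x_2>0=x_3=\dots=x_m$. It lists $W$ first and then the items of $[m]$ in increasing order, with $f$ among them. Thus $\pi_w=d_w$ on $W$, $\pi_f=0$, and $\pi_i=1$ on $[m]$. This cut is exactly $t\le0$, so SUB stops after adding it. □

For the opposite direction we use a family of instances that will be needed again in Section 4. Choose an integer $D\ge1$, deviations $d_1,\dots,d_m\in[D]$, and $\alpha\in\{0,1\}$. Let
$$K=(D+1)^{2m},\qquad b=\Gamma(D+\alpha),\qquad\Delta=D/(D+1),$$
and use the following items.

| Item | $\bar a$ | $d$ | $p$ |
|---|---|---|---|
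| $i\in[m]$ | $0$ | $d_i$ | $(D+1)^{m-i}$ |
| each of the $\Gamma$ items of a set $B$ | $\alpha$ | $D$ | $(D+2)K$ |
| $f$ | $0$ | $D+1$ | $K$ |

Call an inequality (3) *regular* if $f$ comes after all items of $B$ in $\sigma$. Its *head* is the integer vector $\boldsymbol w=(\pi_1^\sigma,\dots,\pi_m^\sigma)$. A set of heads is *closed* if replacing any final segment of a member by zeros, possibly the whole vector, gives a member.

Given a closed set $\mathcal H$ and $\boldsymbol w\in\mathcal H$, call $k\in[m]$ *active* if some $\boldsymbol w'\in\mathcal H$ agrees with $\boldsymbol w$ on $[k-1]$ and has $w'_k>w_k$.

**Proposition 5** *Consider an instance of this family.*

(a) *Let $\mathcal H$ be closed and $\boldsymbol w\in\mathcal H$. Add to (1) one regular inequality for each head in $\mathcal H$ that is lexicographically larger than $\boldsymbol w$. Then the optimal $\boldsymbol x$ is unique. Its entries equal to $1$ are those of $B$ and of the inactive items of $[m]$. It violates every regular inequality with head $\boldsymbol w$. The optimal value is $p(N\setminus\{f\})+(K-\mu)\Delta$, where $0\le\mu<(D+1)^m$, and $\mu=0$ if no inequality was added.*

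(b) *Over the points of $[0,1]^n$ that satisfy a regular inequality with head $\boldsymbol 0$, the unique maximizer of $\boldsymbol p^T\boldsymbol x$ is the indicator vector of $N\setminus\{f\}$. This set is feasible for RKP, so $z^*=p(N\setminus\{f\})$.*

*Proof* Put $\boldsymbol y=\boldsymbol 1-\boldsymbol x$. The objective is $p(N\setminus\{f\})+\Phi$, where
$$\Phi=Kx_f-\sum_{i=1}^mp_iy_i-(D+2)K\,y(B).$$
A regular inequality has $\pi_f=1$ and $\pi(N\setminus\{f\})=\Gamma D$, so it reads
$$\sum_{i=1}^m\pi_iy_i+\sum_{r\in B}(\alpha+\pi_r)y_r\ge x_f.\tag{10}$$
Here $\alpha+\pi_r\le D+1$. For head $\boldsymbol 0$ we get $x_f\le(D+1)y(B)$, and hence $\Phi\le-\sum_{i\le m}p_iy_i-Ky(B)$. This proves (b), since $N\setminus\{f\}$ has robust weight $b$.

For (a), let $\gamma_k$ be the smallest value $w'_k$ that witnesses the activity of $k$. Define
$$F_k(\boldsymbol y)=\begin{cases}\sum_{i<k}w_iy_i+\gamma_ky_k,&k\text{ active},\\ y_k,&k\text{ inactive}.\end{cases}$$
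For active $k$, the LP contains an inequality with head $(w_1,\dots,w_{k-1},\gamma_k,0,\dots,0)$, because $\mathcal H$ is closed. By (10), every feasible solution has $F_k(\boldsymbol y)\ge x_f-(D+1)y(B)$.

Write $\sum_{i\le m}p_iy_i=\sum_k\mu_kF_k(\boldsymbol y)$. With $\gamma_i=1$ for inactive $i$, this means
$$\gamma_i\mu_i=p_i-w_i\sum_{k>i,\ k\text{ active}}\mu_k.$$
We have $\gamma_i\ge1$, $0\le w_i\le D$ and $p_i>D\sum_{i<k\le m}p_k$. Downward induction gives $0<\mu_i\le p_i$. Let $\mu$ be the sum of $\mu_k$ over the active $k$, so that $\mu<(D+1)^m<K$.

Combining the first row of (1) with the rows of $f$ and of $\Gamma-1$ items of $B$ gives $x_f\le\Delta+y(B)$. Consequently,
$$\begin{aligned}
\Phi&\le(K-\mu)x_f-\big((D+2)K-(D+1)\mu\big)y(B)\\
&\le(K-\mu)\Delta-\big((D+1)K-D\mu\big)y(B).
\end{aligned}$$
The value $\Phi=(K-\mu)\Delta$ is attained exactly when $y(B)=0$, $x_f=\Delta$, $F_k(\boldsymbol y)=\Delta$ for active $k$, and $y_k=0$ for inactive $k$. These conditions determine one point. It remains to check that this point is feasible and has the stated properties.

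Let $\Delta_k=\Delta-\sum_{i\le k}w_iy_i$. For inactive $k$ we have $\Delta_k=\Delta_{k-1}$. For active $k$,
$$y_k=\Delta_{k-1}/\gamma_k,\qquad \Delta_k=\Delta_{k-1}(1-w_k/\gamma_k).$$
Thus $0<\Delta_k\le\Delta$ for all $k$, and $0<y_k<1$ for active $k$. The point satisfies (1) with $u=D$ and $\boldsymbol v=\boldsymbol 0$. If an added head $\boldsymbol w'$ first differs from $\boldsymbol w$ at $k$, then $k$ is active and $\sum_iw'_iy_i\ge F_k(\boldsymbol y)=\Delta$, so (10) holds. Finally, a regular inequality with head $\boldsymbol w$ is violated by $\Delta_m>0$. □

**Theorem 6** *Let $1\le\Gamma\le n-2$.*

(a) *There is an instance, with deviations in $[n]$, nominal weights in $\{0,1\}$ and every item fitting on its own, on which SUB adds exactly $2^m$ cuts.*

(b) *Suppose also that $n\le2\Gamma+1$, and let $\bar{\boldsymbol a}=\boldsymbol 0$, $\boldsymbol d=(1,\dots,1,2)$ and $b=\Gamma$. For every fixed order of the items there are profits such that SUB, with ties broken by that order, adds exactly $2^m$ cuts.*

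*In both cases every cut is violated by at least $1/2$, and all cuts before the last together close less than a $2^{-m}$ fraction of the gap between (1) and $z^*$. On the same instances PATH stops after at most $\binom n2$ cuts.*

*Proof* For (a), take $d_i=i$, $D=m+1$ and $\alpha=1$. For (b), take $d_i=D=1$ and $\alpha=0$. In that case, name the first $m$ items of deviation $1$ in the given order $1,\dots,m$, and let the other $\Gamma$ form $B$. In both cases, tied items of $[m]\cup B$ are listed in the order $1,\dots,m$, followed by $B$.

For $Z\subseteq[m]$, define
$$w^Z_k=g(Z\cap[k])-g(Z\cap[k-1]),\qquad k\in[m].$$
This is the head of every permutation that begins with $Z$ in increasing order, followed by $B$. We have $w_k^Z>0$ exactly when $k\in Z$. In (a) this holds because the deviations increase strictly, and in (b) because $m\le\Gamma$. So $\mathcal H=\{\boldsymbol w^Z:Z\subseteq[m]\}$ is a closed set of $2^m$ heads. Since $w_k^Z$ depends only on $Z\cap[k]$, the inactive items for $\boldsymbol w^Z$ are exactly those of $Z$.

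Suppose that the cuts added so far are regular, one for each head in $\mathcal H$ larger than $\boldsymbol w^Z$. By Proposition 5(a), the entries of $\boldsymbol x$ equal to $1$ are those of $Z\cup B$. SUB therefore selects a regular inequality with head $\boldsymbol w^Z$, which by (10) is violated by $\Delta\ge1/2$. By induction, SUB runs through $\mathcal H$ in decreasing lexicographic order. It stops after the head $\boldsymbol 0$, by Propositions 5(b) and 1(a). Until then, the fraction of the gap that is closed is $\mu/K<(D+1)^{-m}\le2^{-m}$.

Now consider an iteration of PATH in which no inequality (2) with $|J|=2$ is violated. Fix $r\in B$. The inequality of $\{r,f\}$, the rows of $B\setminus\{r\}$ and the first row of (1) imply
$$(D+\alpha)x(B)+x_f\le b.$$
This is a regular inequality with head $\boldsymbol 0$. The current value is at least $z^*$, so $\boldsymbol x$ is binary by Proposition 5(b), and PATH stops. Hence PATH only adds sets of size two. □

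**Example 1** For $n=4$ and $\Gamma=1$, the instance of Theorem 6(a) has $\bar{\boldsymbol a}=(0,0,1,0)$, $\boldsymbol d=(1,2,3,4)$, $\boldsymbol p=(4,1,1280,256)$ and $b=4$. SUB proceeds as follows.

| LP solution | Added cut |
|---|---|
| $(1,\,1,\,1,\,3/4)$ | $x_1+x_2+2x_3+x_4\le4$ |
| $(1,\,1/4,\,1,\,3/4)$ | $x_1+3x_3+x_4\le4$ |
| $(1/4,\,1,\,1,\,3/4)$ | $2x_2+2x_3+x_4\le4$ |
| $(1/4,\,5/8,\,1,\,3/4)$ | $4x_3+x_4\le4$ |

The next solution is $(1,1,1,0)$. The last cut alone would have produced it.

## 4 An upper bound for the submodular procedure

By LP duality, one convex combination of the inequalities (3) already gives the bound $z^*$. We group the permutations so that, on the points sorted by one member of a group, the cut of any other member is at least as strong as this combination.

The grouping comes from the following statement about permutahedra. We cut a permutation into blocks whose lengths are proportional to its local distance from a reference order, by analogy with the decomposition of Whitney (1934). The count uses a block version of the classical identity between total displacement and crossing numbers (see Guay-Paquet and Petersen, 2014).

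**Proposition 7** *Let $q_1\ge\dots\ge q_n\ge0$, and let $\boldsymbol y$ be a convex combination of the vectors $\boldsymbol q^\rho$. The permutations of $N$ can be given at most $22^n$ labels so that, whenever $\rho$ and $\rho'$ have the same label,*
$$q^{\rho'}(S)\ge y(S)\quad\text{for every set }S=\{\rho(1),\dots,\rho(k)\}.\tag{11}$$

*Proof* Number the items so that $y_1\ge\dots\ge y_n$. For a permutation $\rho$, put
$$S_k=\{\rho(1),\dots,\rho(k)\},\qquad h_k=|S_k\setminus[k]|=|[k]\setminus S_k|.$$
Then $h_k\le\min\{k,n-k\}$ and $|h_{k+1}-h_k|\le1$. Define breakpoints $0=k_0<k_1<\dots<k_\ell=n$ by
$$k_{j+1}=k_j+\max\{1,\lceil h_{k_j}/2\rceil\}.\tag{12}$$
The label of $\rho$ is the vector $\boldsymbol\delta\in\mathbb Z^n$ with
$$\delta_i=\min\{j:i\in S_{k_j}\}-\min\{j:i\le k_j\}.$$

*Number of labels.* The number $|\delta_i|$ counts the indices $j$ for which $i$ lies in exactly one of $S_{k_j}$ and $[k_j]$. By (12),
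$$\|\boldsymbol\delta\|_1=2\sum_{j<\ell}h_{k_j}\le4\sum_{j<\ell}(k_{j+1}-k_j)=4n.$$
Since $\sum_{z\in\mathbb Z}(4/5)^{|z|}=9$, there are at most $(5/4)^{4n}9^n<22^n$ such integer vectors.

*The label determines the breakpoints and their sets.* Suppose that $k_0,\dots,k_j$ are known. For each $i\le k_j$, the label then determines $\min\{j':i\in S_{k_{j'}}\}$, and hence whether $i\in S_{k_j}$. This determines $h_{k_j}$ and thus $k_{j+1}$. Once all breakpoints are known, the label determines every $S_{k_j}$.

*Proof of (11).* Let $\rho'$ have the same label as $\rho$, and let $S'_r$ be the set of its first $r$ entries. Write $Q(k)=q_1+\dots+q_k$ and $Y(k)=y([k])$. Every set $S$ satisfies $y(S)\le Q(|S|)$. If $k$ is a breakpoint, then $S_k=S_k'$, so $q^{\rho'}(S_k)=Q(k)\ge y(S_k)$.

Otherwise, let $k^-<k<k^+$ be the neighbouring breakpoints, and put $L=k^+-k^-\ge2$ and $h=h_k$. By (12) we have $h_{k^-}\ge2L-1$, and therefore $h\ge L$.

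The set $S_k$ has $k-h$ elements in $[k]$ and $h$ elements outside it. As $\boldsymbol y$ is non-increasing,
$$\begin{aligned}
y(S_k)&\le Y(k-h)+Y(k+h)-Y(k)\\
&\le\tfrac12\big(Y(k-h)+Y(k+h)\big)\le\tfrac12\big(Q(k-h)+Q(k+h)\big).
\end{aligned}\tag{13}$$
We claim that, for every $r\in[n]$,
$$|S_k\cap S'_r|\ge\tfrac12\big(\min\{k-h,r\}+\min\{k+h,r\}\big).\tag{14}$$
If $r\le k^-$ or $r\ge k^+$, the two sets are nested. The left-hand side is then $\min\{k,r\}$, and (14) follows from concavity.

If $k^-<r<k^+$, both sets contain $S_{k^-}$ and are contained in $S_{k^+}$. Their intersection has at least $k^-$ elements and at least $k+r-k^+$ elements. Averaging these bounds gives
$$|S_k\cap S'_r|\ge\tfrac12(k+r-L)\ge\tfrac12\big((k-h)+r\big),$$
which again implies (14).

Multiply (14) by $q_r-q_{r+1}\ge0$, where $q_{n+1}=0$, and sum over $r$. This yields $q^{\rho'}(S_k)\ge\frac12(Q(k-h)+Q(k+h))$. Together with (13), it proves (11). □

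**Theorem 8** *On every instance, SUB reaches the value $z^*$ after at most $44^n$ cuts. This holds for any choice of optimal LP solutions and any choice of sorting permutations. If the lexicographically largest optimal $\boldsymbol x$ is always chosen, in particular if the optimal $\boldsymbol x$ is always unique, then SUB also stops after at most $44^n$ cuts.*

*Proof* Take optimal dual multipliers for the inequalities (3) in the LP over $\mathcal R$. Let $\boldsymbol c$ be the average of the greedy vectors weighted by these multipliers, or any greedy vector if they all vanish. Then $\boldsymbol c\ge\boldsymbol 0$, and duality gives
$$\boldsymbol x\in[0,1]^n,\quad(\bar{\boldsymbol a}+\boldsymbol c)^T\boldsymbol x\le b\quad\Longrightarrow\quad\boldsymbol p^T\boldsymbol x\le z^*.\tag{15}$$

By Proposition 2(a), we may apply Proposition 7 to $\boldsymbol y=\boldsymbol d-\boldsymbol c$. Define the *class* of $\sigma$ to consist of the support of $\boldsymbol\pi^\sigma$ and the label of the permutation $\rho$ from Proposition 2. There are at most $2^n\cdot22^n=44^n$ classes.

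Suppose that an iteration has solution $\boldsymbol x$ and selects $\sigma$, and that an earlier iteration added the cut of a permutation $\sigma'$ of the same class. Let $\rho$ and $\rho'$ correspond to $\sigma$ and $\sigma'$. Let $S_k=\{\rho(1),\dots,\rho(k)\}$, and take $\boldsymbol x'$ from Proposition 2(b). The vector $\boldsymbol\pi^{\sigma'}-\boldsymbol c=\boldsymbol y-\boldsymbol q^{\rho'}$ has coordinate sum zero. Summation by parts and (11) give
$$(\boldsymbol\pi^{\sigma'}-\boldsymbol c)^T\boldsymbol x'=\sum_{k=1}^{n-1}\big(x'_{\rho(k+1)}-x'_{\rho(k)}\big)\big(q^{\rho'}(S_k)-y(S_k)\big)\ge0.$$
Consequently,
$$\begin{aligned}
\boldsymbol c^T\boldsymbol x&\le\boldsymbol c^T\boldsymbol x'&&(\boldsymbol c\ge\boldsymbol 0\text{ and }\boldsymbol x'\ge\boldsymbol x)\\
&\le(\boldsymbol\pi^{\sigma'})^T\boldsymbol x'\\
&=(\boldsymbol\pi^{\sigma'})^T\boldsymbol x&&(\boldsymbol x'=\boldsymbol x\text{ on the common support})\\
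&\le b-\bar{\boldsymbol a}^T\boldsymbol x&&(\text{the cut of }\sigma'\text{ is in the LP}).
\end{aligned}$$
By (15), the current value is at most $z^*$. So the iterations with value above $z^*$ use distinct classes. Each of them adds a cut, by Proposition 1(b). The LP values never increase and never fall below $z^*$, which proves the first claim.

For the last claim, observe that only finitely many LPs can occur. For sufficiently small $\epsilon>0$, the lexicographically largest optimal $\boldsymbol x$ of each one is its unique optimal $\boldsymbol x$ for the profits $\boldsymbol p+(\epsilon,\epsilon^2,\dots,\epsilon^n)$. Apply the first claim to these profits. Once the LP value equals the optimum over $\mathcal R$, uniqueness implies $\boldsymbol x\in\mathcal R$, and SUB stops. □

Theorem 8 depends on the use of a most violated inequality. Without this rule, the count in Corollary 3 is nearly attained when $\Gamma=o(n)$.

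**Theorem 9** *Let $n\ge2\Gamma+2$. On the instance of Theorem 6(a), one can add at least $(\Gamma+1)^{n-2\Gamma-1}$ inequalities (3) to (1), one at a time, so that each is violated by the unique optimal $\boldsymbol x$ of the current LP and $z^*$ is reached only with the last one.*

*Proof* Let $\mathcal H$ be the set of heads of all permutations that end with $f$. We show that it is closed. Take such a permutation and $0\le k\le m$. Rearrange the items of $\{k+1,\dots,m\}\cup B$ within the positions that they occupy, so that $B$ comes first. The coefficients of $k+1,\dots,m$ become zero. The coefficients of $1,\dots,k$ do not change, because all rearranged items have larger deviations than these.

The permutations that begin with the items of $[m]$ give $(\Gamma+1)^{m-\Gamma}$ distinct heads, by Corollary 3 applied to $[m]$. Add one regular inequality for each head in $\mathcal H$, in decreasing lexicographic order, and apply Proposition 5. □

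For $\Gamma=\lfloor n/\ln n\rfloor$, the bounds in Corollary 3 and Theorem 9 are both $n^{(1-o(1))n}$.

Let $T^{\mathrm{PATH}}(n,\Gamma)$ and $T^{\mathrm{SUB}}(n,\Gamma)$ be the largest numbers of cuts that the procedures of Algorithm 1 can add until the LP value equals $z^*$. Our results combine as follows.

**Corollary 10** *For $1\le\Gamma\le n-3$,*
$$2^{n-\Gamma-1}-(n-\Gamma)\le T^{\mathrm{PATH}}(n,\Gamma)\le2^n,$$
$$2^{n-\Gamma-1}\le T^{\mathrm{SUB}}(n,\Gamma)\le\min\{44^n,(\Gamma+1)^{n-\Gamma}\}.$$
*Both quantities are $\Theta(2^n)$ for $\Gamma=1$. Both are $2^{\Theta(n)}$ for $\Gamma\le(1-\varepsilon)n$ with fixed $\varepsilon>0$.*

## 5 Conclusion

The equality of bounds proved by Joung et al (2023) does not extend to the effort of computing them by cutting planes. Either of their procedures can be exponentially slower than the other, so the observed advantage of submodular cuts cannot be turned into a guarantee. At the same time, choosing a most violated submodular inequality lowers the worst case over all budgets from $2^{\Theta(n\log n)}$ to $2^{\Theta(n)}$.

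The lower bounds have limits. Both constructions use exponentially spaced profits, and the violations in Theorem 4 become exponentially small. Theorem 6 covers the published tie-breaking rule and, for $n\le2\Gamma+1$, every order fixed independently of the profits. It does not cover random or history-dependent rules. We have not determined the base of the exponential for SUB when $\Gamma\ge2$, or the order of growth when $n-\Gamma=o(n)$.
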